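# Basis Certificates of Infeasibility and the Worst Case of Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a restricted master problem is infeasible, column generation prices new columns with a certificate of infeasibility. Andersen defined basis certificates and suggested that a certificate combining many of them might serve this purpose better than a single one.

We construct cutting stock instances of size polynomial in $n$ on which column generation, started from the homogeneous patterns and always adding a most violated pattern, takes $2^n+1$ rounds. Every infeasible restricted problem that occurs has exactly one basis certificate, so no choice or convex combination of basis certificates helps. In particular, the Gilmore–Gomory algorithm does not have a polynomial iteration bound.

Two further results concern small data. Their lower bounds use optimal dual prices, most violated columns and a prescribed initial set of columns. For cutting stock instances of unary size $N$, the worst case number of rounds is $N^{\Theta(\log N)}$ when pricing returns extreme patterns. For minimum cost multicommodity flows, path generation can take $2^k-1$ rounds on a network with $O(k)$ arcs and integer data of magnitude $O(k)$.

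**Keywords:** linear programming, infeasibility, column generation, cutting stock, multicommodity flows

## 1. Introduction

A linear program (LP) with too many columns to list is usually solved by column generation. A restricted problem supplies a vector of prices, and a pricing problem finds a column whose dual constraint these prices violate. If the restricted problem is infeasible, the prices are a Farkas certificate; see [12] for a recent account. The method goes back to Ford and Fulkerson [6] for multicommodity flows and to Gilmore and Gomory [7] for cutting stock.

An infeasible LP has many certificates. Andersen [1] singled out those given by one row of a basis inverse, and showed how to obtain one from any Farkas certificate in strongly polynomial time. He closed by contrasting a single basis certificate with a convex combination of all of them, and suggested that the second kind of information might be better for generating columns. Can column generation be made polynomial by choosing or combining basis certificates well? And what is the worst case of the classical algorithms, which take their prices from an optimal basis?

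With unrestricted prices, polynomially many rounds suffice by the ellipsoid method [8], which Karmarkar and Karp [10] applied to the cutting stock LP. Exponential examples are known for simplex pivot rules [3, 11], for minimum cost flow algorithms [15] and for Kelley's method on general convex functions [13, Section 3.3.2]. They do not answer our questions. In the first two kinds of example a short list of columns enters the basis again and again, whereas a master problem that keeps its columns never generates one twice. In the third, the cuts are not restricted to be patterns or paths. We know of no earlier superpolynomial bound on the number of patterns generated by the Gilmore–Gomory algorithm, or of paths generated for multicommodity flows.

We answer the first question in the negative for cutting stock with one roll width, the usual initial patterns and exact knapsack pricing. The run is completely forced, since both the basis certificate and the best pattern are unique in every round. These instances contain large numbers, so we also study small data, for which pricing takes polynomial time. There the lower bounds assume optimal dual prices and a prescribed initial set of columns.

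Section 2 fixes the notation. Section 3 constructs the instances with unique basis certificates. Section 4 gives matching bounds for cutting stock with small data, and Section 5 treats multicommodity flows. Sections 6 and 7 contain a discussion and the conclusion.

## 2. Notation and theory

A cutting stock instance consists of a roll width $W$, item widths $w_1,\dots,w_m\le W$ and demands $d_1,\dots,d_m$, all positive integers. A *pattern* is a vector $a\in Z_+^m$ with $w^Ta\le W$, and its *trim* is $W-w^Ta$. The cutting stock LP is

$$
\text{minimize } \sum_a x_a \quad\text{subject to}\quad \sum_a a\,x_a=d,\quad x\ge 0 .
$$

The *standard start* consists of the empty pattern and the homogeneous patterns $\lfloor W/w_i\rfloor e_i$. Every set $J$ of patterns considered below contains it. The patterns in $J$ can meet the demand from $R$ rolls if the system

$$
(P_J)\qquad \sum_{a\in J}a\,x_a=d,\qquad \sum_{a\in J}x_a=R,\qquad x\ge 0
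$$

is feasible.

A Farkas certificate for $(P_J)$ is a vector $(y,-\eta)$ with $a^Ty\le\eta$ for all $a\in J$ and $d^Ty>R\eta$. The empty pattern gives $\eta\ge0$. If $\eta=0$, the homogeneous patterns give $y\le 0$, which is impossible. We therefore scale to $\eta=W$. The certificates are then the points with $d^Ty>RW$ in

$$
D_J:=\{y:\ a^Ty\le W \text{ for all } a\in J\}.
$$

The *slack* of a pattern at $y$ is $\sigma(a):=W-a^Ty$, and its *violation* is $-\sigma(a)$.

**Definition 2.1** ([1, Definition 3.1]). A certificate is a *basis certificate* if $(y,-W)$ is a negative multiple of a row of the inverse of a basis matrix of $(P_J)$.

**Lemma 2.1.**

a. *The basis certificates are the vertices $y$ of $D_J$ with $d^Ty>RW$.*

b. *The maximizers of $d^Ty$ over $D_J$ form a nonempty polytope. If $(P_J)$ is infeasible, its vertices are basis certificates.*

**Proof:** A row of a basis inverse is orthogonal to $m$ independent columns $(a,1)$. These patterns satisfy $a^Ty=W$, so they are themselves independent and $y$ is a vertex. Conversely, $m$ independent patterns tight at a vertex $y$ form a basis together with the empty pattern, and $(-y/W,1)$ is a row of its inverse. This proves a.

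The homogeneous patterns bound $y$ from above and $d>0$, so the maximizers form a nonempty polytope. Part b now follows from a and Farkas's lemma. □

The method we study is the following.

**Algorithm 2.1.**

1. *procedure generate* $(W,w,d,R,J)$
2. *while* $(P_J)$ *is infeasible do*
3. $\quad$ *Choose a certificate* $y$ *for* $(P_J)$.
4. $\quad$ *Find a pattern* $a$ *maximizing* $a^Ty$.
5. $\quad$ *if* $a^Ty\le W$, *then terminate.*
6. $\quad J:=J\cup\{a\}$
7. *end while*

A *round* is an iteration that adds a pattern. Up to the factor $W$, maximizing $d^Ty$ over $D_J$ is the dual of the cutting stock LP restricted to $J$. The *Gilmore–Gomory algorithm* is thus the case in which $R=0$ and step 3 chooses a maximizer.

## 3. Instances with a unique basis certificate

We first build a binary counter from linear inequalities. Unlike in the Klee–Minty cube [11], an inequality that has been replaced never becomes tight again. We then turn the inequalities into patterns.

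### 3.1. The counter

Define a strictly increasing integer sequence by $S(0)=0$ and $S(t)=S(t-1)+\Delta(t)$, where

$$
\Delta(t):=\begin{cases}1,& t \text{ odd},\\ t\,\Delta(t/2),& t\text{ even}.\end{cases}
$$

If $t=2^eo$ with $o$ odd, then $\Delta(t)=2^{e(e+1)/2}o^e$. For $t\le2^n$, the number $S(t)$ is therefore a combination of at most $n+1$ power sums of odd numbers, with exponents at most $n$. Each power sum is a polynomial in its number of terms and can be found by interpolation. Hence $S(t)$ has $O(n^2)$ bits and is computable in time polynomial in $n$.

For $s\in R^n$ put $s_0:=0$ and define the affine functions

$$
g_{jp}(s):=s_j-S(2p)-2p\,\bigl(s_{j-1}-S(p)\bigr),\qquad 1\le j\le n,\quad 0\le p\le 2^{j-1}.
$$

Then $g_{j0}(s)=s_j$. From $S(2p+2)-S(2p)=1+(2p+2)\Delta(p+1)$ we obtain

$$
g_{jp}(s)-g_{j,p+1}(s)=2\bigl(s_{j-1}-S(p)\bigr)+1. \tag{1}
$$

For a time $t\in\{0,\dots,2^n-1\}$ let

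$$
t_j:=\lfloor t/2^{n-j}\rfloor,\qquad p_j:=\lceil t_j/2\rceil,\qquad s^t_j:=S(t_j).
$$

Thus $p_j=t_{j-1}$ if $t_j$ is even, and $p_j=t_{j-1}+1$ if $t_j$ is odd. Finally, let $\delta:=2^{-n(n+1)-2}$.

**Lemma 3.1.**

a. *The point $s^t$ is the only solution of $g_{jp_j}(s)=0$, $j=1,\dots,n$.*

b. *If $t_j$ is even and $p=p_j+1$, then $g_{jp}(s^t)=-1$. In all other cases $g_{jp}(s^t)\ge0$.*

c. *Let $t<2^n-1$ and let $j$ be the largest index with $t_j$ even. Passing from $t$ to $t+1$ raises $p_j$ by one and changes no other $p_i$.*

d. *If $g_{jp_j}(s)\ge-\delta$ for all $j$, then $g_{jp}(s)>\delta$ for all $j$ and all $p<p_j$.*

**Proof:** For $p=t_{j-1}$ we have $g_{jp}(s^t)=S(t_j)-S(2t_{j-1})$, which is $0$ for even $t_j$ and $1$ for odd $t_j$. By (1), the sequence $p\mapsto g_{jp}(s^t)$ decreases until $p=t_{j-1}+1$, the last decrease being exactly $1$. After that it increases by at least $1$ at each step. This proves b, and also a, because the system in a is triangular.

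In c, the numbers $t_i$ with $i\ge j$ increase by one and the others do not change. Among those that increase only $t_j$ is even, so only $p_j$ changes.

In d, the assumption and a give

$$
s_j-s_j^t\ge 2p_j\,(s_{j-1}-s^t_{j-1})-\delta .
$$

Since $0\le 2p_j\le2^n$, induction yields $s_j\ge s_j^t-2^{(n+1)j}\delta\ge s_j^t-1/4$. If $p<p_j$, then $p\le t_{j-1}$, so the right side of (1) is at least $1/2$. It follows that $g_{jp}(s)\ge1/2-\delta>\delta$. □

### 3.2. The instance

The next lemma combines the usual linear description of a circuit with the aggregation of integer equations into one knapsack equation [4].

**Lemma 3.2.** *Let $\mathcal F\subseteq Z_+^{r+1}$. Suppose a Boolean circuit, on the inputs it accepts, outputs the members of $\mathcal F$ in binary, each for exactly one input. Given $\Omega_0$, one can construct in polynomial time integers $\Omega\ge\Omega_0$, $L\ge\Omega$ and $w_1,\dots,w_{m'}\ge\Omega$, with $m'\ge r$, such that*

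$$
a\mapsto(a_1,\dots,a_r,\ L-w^Ta)
$$

*is a bijection from $\{a\in Z_+^{m'}:0\le L-w^Ta<\Omega\}$ onto $\mathcal F$.*

**Proof:** We may assume that all gates are NAND gates. A binary variable $x$ is represented by two nonnegative integers with $x+\bar x=1$. A gate with inputs $x_1,x_2$ and output $x_3$ is expressed by $x_1+x_2+2x_3=2+x_4$, where $x_4$ is a new binary variable. This equation determines $x_3$ and $x_4$.

Require acceptance, and equate $a_1,\dots,a_{r+1}$ to the numbers written by the output bits. Let $K\ge1$ be an upper bound, of polynomial length, on the sum of all these variables. Add one more variable that brings the sum to $K$. We obtain an integer system $Ea=f$, $\sum_i a_i=K$, whose nonnegative integer solutions correspond one to one to the members of $\mathcal F$.

Choose an integer $B>K\max|E_{li}|+\max|f_l|$ and put

$$
\beta_i:=\sum_lB^lE_{li},\qquad \phi:=\sum_lB^lf_l,\qquad Q:=(K+1)(\max_i|\beta_i|+1)+|\phi|+1 .
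$$

Let $\Omega:=\max(\Omega_0,K+1)$ and $L:=\Omega(QK+\phi)$. Let $w_i:=\Omega(Q+\beta_i)$, except that $w_{r+1}$ is one less than this.

By the choice of $Q$, any $K+1$ items have total width greater than $L$, and any $K-1$ items have total width at most $L-\Omega$. So $0\le L-w^Ta<\Omega$ forces $\sum_ia_i=K$. In that case

$$
L-w^Ta=\Omega(\phi-\beta^Ta)+a_{r+1},\qquad 0\le a_{r+1}<\Omega .
$$

This number lies in $[0,\Omega)$ exactly when $\beta^Ta=\phi$. The last equation is equivalent to $Ea=f$, because all entries of $Ea-f$ are less than $B$ in absolute value. □

Let $A=2^{O(n^2)}$ be an integer exceeding the absolute values of all coefficients and constant terms of the functions $j\,g_{jp}$. Put

$$
T:=\sum_{j=1}^nS(2^j-1),\qquad M:=T/\delta .
$$

We prescribe the contents and trims of $2^n+1$ patterns.

| Pattern | Copies of item $0$ | Copies of item $i=1,\dots,n$ | Trim |
|---|---|---|---|
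| $a'$ | $2$ | $A$ | $0$ |
| $a''$ | $0$ | $A$ | $2A$ |
| $a^{jp}$ for $1\le j\le n$, $1\le p\le2^{j-1}$ | $1$ | $A+j\,\partial g_{jp}/\partial s_i$ | $A+j\,g_{jp}(0)$ |

These vectors are distinct, nonnegative and computable from their indices in polynomial time. Apply Lemma 3.2 to them with $\Omega_0:=A(T+5)$. This gives widths for the items $0,\dots,n$ and for a set $X$ of auxiliary items. We call all these items *small*.

Let $W$ be $3L$ times the product of the small widths, and add one item $*$ of width $W-L$. A pattern contains $*$ at most once. The patterns that contain $*$ and have trim below $\Omega$ correspond one to one to the vectors in the table, and from now on $a'$, $a''$ and $a^{jp}$ denote these complete patterns. Let $a^{j0}$ denote the homogeneous pattern of item $j$.

The demand vector is

$$
d:=W\Bigl(M(a'+a'')+\sum_{j=1}^ne_j+2ML\sum_{i\in X}e_i\Bigr)>0 .
$$

It is convenient to replace $y$ by the coordinates

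$$
z_i:=w_i-y_i\quad(i\text{ small}),\qquad \zeta:=y_*-w_*,
$$

and to write $s:=(z_1,\dots,z_n)$. Then $d^Ty=W(C-\Gamma)$, where $C$ is an integer constant and

$$
\Gamma:=\sum_{j=1}^ns_j+M\bigl(\sigma(a')+\sigma(a'')\bigr)+2ML\sum_{i\in X}z_i .
$$

Set $R:=C-T$. A point of $D_J$ is then a certificate exactly when $\Gamma<T$.

### 3.3. The rounds

Every small width divides $W$. The standard start therefore imposes exactly the constraints $z\ge0$ and $\zeta\le L$. In particular, a pattern without $*$ is never violated. A pattern containing $*$ has slack

$$
\sigma(a)=\operatorname{trim}(a)+\sum_{i\text{ small}}a_iz_i-\zeta . \tag{2}
$$

*The first round.* The only vertex of $D_J$ is $z=0$, $\zeta=L$. It has $\Gamma=M(2A-2L)<T$. By (2) the most violated pattern is the one of least trim among those containing $*$, namely $a'$.

*The second round.* Now $D_J$ has the additional constraint $\sigma(a')\ge0$, which is tight at every vertex. The vertices are as follows.

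- The point $z=0$, $\zeta=0$ has $\Gamma=2AM>T$.
- For $1\le j\le n$, the point $z=(L/A)e_j$, $\zeta=L$ has $\sigma(a'')=2A$, so $\Gamma>T$.
- For $i\in X$ with $a'_i>0$, the point $z=(L/a_i')e_i$, $\zeta=L$ has $z_i\ge1$ and $\sigma(a'')\ge-L$, so $\Gamma\ge ML>T$.
- The point $z=(L/2)e_0$, $\zeta=L$ has $\Gamma=M(2A-L)<T$.

Only the last is a certificate. There $a''$ has violation $L-2A$. Patterns containing item $0$ have violation at most $L/2$, and all remaining patterns have violation at most $L-\Omega$. As $L\ge\Omega>4A$, the pattern $a''$ is added.

*The remaining rounds.* For a time $t$, let $J_t$ consist of the standard start, $a'$, $a''$ and all $a^{jp}$ with $p\le p_j$. After two rounds we have $J=J_0$.

Consider any point of $D_{J_t}$ with $\Gamma\le T$. All terms of $\Gamma$ are now nonnegative, so

$$
\sum_js_j\le T,\qquad \sigma(a')+\sigma(a'')+L\sum_{i\in X}z_i\le\delta . \tag{3}
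$$

A pattern containing $*$ has at most $L$ copies of any small item. By (2) and the table, for $p\ge1$,

$$
\sigma(a^{jp})=j\,g_{jp}(s)+\tfrac12\bigl(\sigma(a')+\sigma(a'')\bigr)+\xi_{jp},\qquad |\xi_{jp}|\le L\sum_{i\in X}z_i . \tag{4}
$$

By (3) and (4), we have $g_{jp}(s)\ge-\delta$ whenever $a^{jp}\in J_t$, and $g_{jp}(s)\le\delta$ whenever $a^{jp}$ is tight. Both statements also hold for $p=0$. Lemma 3.1d now shows that no $a^{jp}$ with $p<p_j$ is tight.

The homogeneous patterns of the items $0$ and $*$ are not tight either. Subtracting (2) for $a''$ from (2) for $a'$ gives $2z_0\ge2A-\delta>0$. Equation (2) for $a''$ gives

$$
\zeta\le2A+AT+\delta<\Omega\le L. \tag{5}
$$

The only patterns of $J_t$ that can be tight are thus $a'$, $a''$, the $n$ patterns $a^{jp_j}$ and the homogeneous patterns of $X$. Their number is $n+|X|+2=m$, so at a vertex all of them are tight. By (2), (4) and Lemma 3.1a, these $m$ equations have the unique solution $y^t$ given by

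$$
s=s^t,\qquad z_0=A,\qquad z_i=0\ \ (i\in X),\qquad \zeta=2A+A\sum_js^t_j .
$$

At $y^t$ we have $\Gamma=\sum_jS(t_j)$. This is less than $T$ for $t<2^n-1$ and equal to $T$ for $t=2^n-1$.

At $y^t$ we also have $z\ge0$ and $\zeta<\Omega$, so only patterns from the table can be violated. Moreover, $\sigma(a^{jp})=j\,g_{jp}(s^t)$ for $p\ge1$. By Lemma 3.1b, the violated patterns are the $a^{j,p_j+1}$ with $t_j$ even, and such a pattern has violation $j$. None of them belongs to $J_t$. Hence $y^t$ is a vertex of $D_{J_t}$, and it is the only one with $\Gamma\le T$.

For $t<2^n-1$, the point $y^t$ is therefore the unique basis certificate. The most violated pattern is unique, and by Lemma 3.1c adding it produces $J_{t+1}$.

For $t=2^n-1$ there is no basis certificate, so $(P_{J_t})$ is feasible by Lemma 2.1. At this time $y^t$ violates no pattern and $d^Ty^t=RW$. Thus $R$ is the optimal value of the cutting stock LP.

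At every stage exactly one vertex had $\Gamma\le T$, so it was also the unique maximizer of $d^Ty$. We have proved our main result.

**Theorem 3.1.** *For every $n\ge1$ one can construct, in time polynomial in $n$, a cutting stock instance whose LP value $R$ is an integer and for which the following holds. Run Algorithm 2.1 from the standard start, choosing in step 3 any convex combination of basis certificates of $(P_J)$. Then it takes exactly $2^n+1$ rounds, and in each round the basis certificate and the most violated pattern are unique. The Gilmore–Gomory algorithm generates the same patterns.*

Two common variants of the Gilmore–Gomory algorithm generate these patterns as well.

The first stores only the current basis. At each of our vertices exactly $m$ patterns of $J$ are tight, and consecutive sets of tight patterns differ in one member. Since the dual optimum is unique, the corresponding primal basic solutions are nondegenerate. Each round is therefore a single primal simplex pivot, and discarding nonbasic patterns changes nothing.

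The second allows overproduction, which adds the dual constraints $y\ge0$. These affect only the second round. There (2) gives

$$
\Gamma\ge\sum_js_j+2M\sigma(a')+2M(A-z_0)+ML\sum_{i\in X}z_i ,
$$

with equality when $z$ vanishes on $X$. The unique optimum is then $z=w_0e_0$, $\zeta=2w_0$. Since $w_0\ge\Omega>2A$, the most violated pattern is again $a''$.

## 4. Cutting stock problems with small data

If $W$ is small, step 4 is solved efficiently by dynamic programming. We next determine the number of rounds in terms of the unary size $N:=m+W+\sum_id_i$.

An upper bound follows from the pigeonhole argument of Eisenbrand and Shmonin [5]. Call a pattern *extreme* if it is a vertex of the convex hull of all patterns. Step 4 returns an extreme pattern if its optimum is unique or if ties are broken lexicographically.

Let $a$ be extreme. If two different integer vectors $0\le \hat a,\check a\le a$ had the same total width, then $a$ would be the midpoint of the patterns $a\pm(\hat a-\check a)$. Hence $\prod_i(a_i+1)\le W+1$. List the binary digits of each $a_i+1$ after its leading one, and tag each digit with $i$. This word determines $a$ and has at most $\log_2(W+1)$ letters. The number of extreme patterns is therefore at most

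$$
(2m+1)^{\log_2(W+1)} . \tag{6}
$$

No pattern is generated twice, so (6) bounds the number of rounds. The rest of this section shows that this order of growth is attained.

### 4.1. A counter with small coefficients

Fix $k\ge3$ and $q\ge1$. Put $V:=2kq$ and $\beta_{jp}:=(k-j)q+p$ for $1\le j\le k$, $1\le p\le q$. The numbers $\beta_{jp}$ are distinct and lie between $1$ and $V/2$.

We use variables $u_{j1},\dots,u_{jq}$ and $v_{j0},\dots,v_{jq}$ for each $j$. For all $j$ and $p$ they are subject to

$$
u_{jp}\ge\beta_{jp},\qquad v_{jp}+2u_{jp}\ge2V,\qquad v_{j,p-1}+2\beta_{jp}\ge2u_{jp}, \tag{7}
$$

and, for all $t_1,\dots,t_{j-1}\in\{0,\dots,q\}$, to

$$
v_{1t_1}+\dots+v_{j-1,t_{j-1}}+u_{jp}\ge V . \tag{8}
$$

The inequalities (8) play the role of the canonical cuts of Balas and Jeroslow [2]: each has an effect for only one setting of the earlier digits of the counter.

List the variables as $z_1,\dots,z_\nu$ in the order $u_{1\cdot},v_{1\cdot},u_{2\cdot},v_{2\cdot},\dots$ Every inequality in (7) and (8) is then a lower bound on its last variable, which has coefficient $1$. To obtain a lexicographic objective from small numbers, we add variables $f_1,\dots,f_{3\nu}$ with

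$$
2f_l\ge f_{l+1}+z_{l/3},\qquad l=1,\dots,3\nu . \tag{9}
$$

Here $f_{3\nu+1}$ is omitted, and so is $z_{l/3}$ unless $3$ divides $l$. From now on $z$ denotes the vector of all $4\nu$ variables.

We call (8) *long*, and (7) and (9) *short*. Each short inequality forms a *family* by itself, and the long inequalities together form one family. A family thus has a single right side. Every *side*, left or right, is an integer constant in $[0,2V]$ plus the sum of a multiset of variables.

Let $d_i$ be the number of occurrences of variable $i$ in the right sides of the families, increased by one for the variable $f_1$. Then $1\le d_i\le3$.

A *state* is a vector $c\in\{0,\dots,q\}^k$. States are ordered lexicographically, and $(q,\dots,q)$ is *final*. For a state $c$ that is not final, let $j$ be the last index with $c_j<q$. The inequality *belonging to* $c$ is (8) with this $j$, with $p=c_j+1$ and with $t_i=c_i$ for $i<j$. An inequality is *available* at $c$ if it is short or belongs to an earlier state.

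**Lemma 4.1.** *For every state $c$ there is a point $z^c$, with coordinates in $[0,2V]$, that has the following properties.*

a. *It satisfies the available inequalities. If $c$ is final, it satisfies all inequalities. Otherwise the inequality belonging to $c$ is the unique most violated one.*

b. *The sides of the available inequalities can be given nonnegative weights such that the weights in each family sum to $1$, every right side has positive weight, and each variable $i$ occurs with total weight $d_i$. Moreover, $z^c$ is the unique point at which all inequalities with a left side of positive weight are tight.*

**Proof:** Give $z_1,\dots,z_\nu$ in turn the least value allowed by the available inequalities of which it is the last variable. Then define $f$ by equality in (9).

We claim that, for every $j$,

- $u_{jp}=V$ for $p\le c_j$, and $u_{jp}=\beta_{jp}$ for $p>c_j$;
- $v_{jc_j}=0$, and $V\le v_{jt}\le2V$ for $t\ne c_j$.

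Assume this for all smaller $j$. Then (8) gives a positive lower bound on $u_{jp}$ only if $t_i=c_i$ for all $i<j$, and the bound is then $V$. That inequality belongs to the state $(c_1,\dots,c_{j-1},p-1,q,\dots,q)$, so it is available exactly when $p\le c_j$. This proves the first claim. The second follows from (7), because $V\le2(V-\beta_{jp})\le2V$.

The violated inequalities are therefore those in (8) with $t_i=c_i$ for $i<j$ and $p>c_j$. Their violations are $V-\beta_{jp}$. This is largest for the largest possible $j$ and then the smallest possible $p$, which proves a.

For b, give the $l$th inequality of (9) the multiplier $2^{-l}$. The weighted sum of the left sides minus the right sides is $f_1-\sum_{i\le\nu}8^{-i}z_i$.

For each $i\le\nu$, choose a tight available inequality in (7) or (8) whose last variable is $z_i$. Define multipliers $\lambda_i$ so that the linear parts of these inequalities sum to $\sum_{i\le\nu}8^{-i}z_i$. The system for $\lambda$ is triangular, with unit diagonal and other entries of absolute value at most $2$. Backward induction gives

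$$
|\lambda_i-8^{-i}|\le2\sum_{l>i}\tfrac32\,8^{-l}=\tfrac37\,8^{-i} .
$$

All multipliers are thus positive, and their sum within any family is less than $1$.

Give the left side of each chosen inequality, including those in (9), its multiplier as weight. Give each right side the remaining weight of its family. Since the linear parts sum to $f_1$, variable $i$ occurs with total weight $d_i$. The chosen inequalities, read as equations, determine $z_1,\dots,z_\nu$ and then $f$. □

### 4.2. The instance

Number the variables $i=1,\dots,4\nu$ and the families $r=1,\dots,\rho$. Put the variables $f_l$ in group $0$, the variables $u_{j\cdot}$ in group $2j-1$ and the variables $v_{j\cdot}$ in group $2j$. Write $\gamma(i)$ for the group of variable $i$, and define

$$
B:=4(4\nu)^2,\qquad \iota_i:=i+Bi^2+B^2i^3,\qquad F:=k\max_i\iota_i+1,\qquad \chi_i:=\iota_i+F\,2^{\gamma(i)} .
$$

For a multiset $\tau$ of variables, let $\chi(\tau)$ be the sum of its $\chi_i$.

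Suppose $\tau'$ is the multiset of a side, $|\tau|=|\tau'|$ and $\chi(\tau)=\chi(\tau')$. Since $|\tau'|\le k$, the two multisets have the same sum of the $\iota_i$ and the same sum of the $2^{\gamma(i)}$. There are two cases.

- If $|\tau'|\le3$, the first three power sums of the indices agree, and so $\tau=\tau'$.
- If $\tau'$ is the left side of a long inequality, its sum of the $2^{\gamma(i)}$ has $|\tau'|$ binary ones. Then $\tau$ contains exactly one variable from each group that occurs in $\tau'$, so it is also the left side of a long inequality.

In both cases $\tau$ is the multiset of a side in the same family and with the same constant.

Now let

$$
\Omega:=4V,\qquad G:=2k\max_i\chi_i+1,\qquad U:=8\rho G,\qquad H:=2kU+U/2,
$$

$$
L_r:=\Omega(H+rG),\qquad P:=L_\rho+1,\qquad W:=2P(P+1).
$$

The instance has four kinds of items.

| Item | Width | Demand |
|---|---|---|
| one for each variable $i$ | $\Omega(U+\chi_i)$ | $d_i$ |
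| a *large* item for each family $r$ | $W-L_r$ | $1$ |
| a *head* for each side, with family $r$, multiset $\tau$ and constant $\omega$ | $L_r-\Omega(\lvert\tau\rvert U+\chi(\tau))-\omega$ | $2$ |
| two *fillers* | $P$ and $P+1$ | $2mW$ each |

Sides with the same values of $r$, $|\tau|$, $\chi(\tau)$ and $\omega$ share one head. The long family then has at most $kF+1$ heads. Hence $m\le(kq)^{O(1)}$, while $W$ and the demands are at most $16^k(kq)^{O(1)}$.

The *pattern of a side* consists of the large item of its family, its head and its variables. Its trim is the constant $\omega$ of the side.

**Lemma 4.2.** *A pattern that contains the large item of family $r$ and has trim less than $\Omega$ is the pattern of a side of that family.*

**Proof:** The remaining width $L_r$ holds neither a filler nor another large item. It holds at most $2k$ variable items, because $H+\rho G<(2k+1)U$. A head has width at least $\Omega(H-kU)$, and $2(H-kU)=H+U/2>H+\rho G$, so two heads do not fit. Without a head, the width used is at most $\Omega(2kU+G)\le L_r-\Omega$. Hence there is exactly one head.

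Let this head have the data $r',\tau',\omega$, and let $\tau$ be the multiset of variable items in the pattern. The trim equals $\omega$ plus $\Omega$ times the integer

$$
(|\tau'|-|\tau|)\,U+(r-r')\,G+\chi(\tau')-\chi(\tau).
$$

Since $0\le\omega<\Omega$, this integer is zero. We have $|\chi(\tau')-\chi(\tau)|<G$ and $\rho G<U$. It follows that $|\tau|=|\tau'|$, $r=r'$ and $\chi(\tau)=\chi(\tau')$. The two cases above complete the proof. □

The initial set of patterns consists of

- the standard start;
- the patterns of all right sides and of all short left sides;
- for each head, one pattern of trim zero made of one copy of that head and fillers.

Patterns of the last kind exist because every integer at least $P(P+1)$ is a nonnegative integer combination of $P$ and $P+1$. There are $O(m)$ initial patterns.

Suppose $J$ consists of the initial patterns and the patterns of the long left sides available at a state $c$. Let $\zeta_r\le\Omega$ be the value of the right side of family $r$ at $z^c$. Define prices by

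$$
y_i:=w_i-z_i^c\ \text{ for variable items},\qquad y_r:=w_r+\zeta_r\ \text{ for large items},
$$

and let heads and fillers have prices equal to their widths.

Because $z^c\ge0$, no pattern without a large item is violated, and neither is a pattern with trim at least $\Omega$. By Lemma 4.2, every other pattern is the pattern of a side. Its violation is $\zeta_r$ minus the value of that side at $z^c$. Lemma 4.1a shows that $y\in D_J$. It also shows that the unique most violated pattern is the one for the inequality belonging to $c$, and that no pattern is violated if $c$ is final.

It remains to show that $y$ is the unique optimal dual solution. Use the patterns of the sides with the weights from Lemma 4.1b. This meets the demands of the variable items and the large items exactly, and supplies at most one unit of each head. Supply the positive remainder of each head by its pattern with fillers. This uses less than $2mW$ of each filler, and the homogeneous filler patterns supply the rest. All patterns used are tight at $y$, so $y$ is optimal.

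Any optimal dual solution is tight on the same patterns. This fixes first the prices of the fillers, then those of the heads, and finally, by Lemma 4.1b, all other prices. The algorithm therefore visits every state in order, which gives the following result.

**Theorem 4.1.**

a. *If step 4 returns extreme patterns, then Algorithm 2.1 takes at most $(2m+1)^{\log_2(W+1)}=N^{O(\log N)}$ rounds.*

b. *For all $k\ge3$ and $q\ge1$ there is a cutting stock instance with $m\le(kq)^{O(1)}$ and with all data at most $16^k(kq)^{O(1)}$, together with an initial set of $O(m)$ patterns, on which the Gilmore–Gomory algorithm takes exactly $(q+1)^k-1$ rounds. In each round the optimal dual solution and the most violated pattern are unique.*

For $q=2^k$ we have $N=2^{O(k)}$ and at least $2^{k^2}$ rounds. With extreme patterns, the worst case over instances and initial sets is thus $N^{\Theta(\log N)}$. In particular, it is not pseudo-polynomial.

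## 5. Multicommodity flow problems

We now consider path generation [6] for minimum cost multicommodity flows [14]. The restricted problem has a demand equation for each commodity, with dual variable $\pi_i$. It also has an inequality for each capacitated arc, with dual variable $\ell_\alpha\ge0$. The length of an arc is its cost, plus $\ell_\alpha$ if it is capacitated. The violation of a path of commodity $i$ is $\pi_i$ minus its length. Each round computes an optimal dual solution and adds a most violated path.

Linear constraints can be encoded by multicommodity flows, as Itai [9] showed. Here we need an encoding that also preserves the order in which columns are generated. Take the system of Section 4.1 with $q=1$. Each family receives a commodity of demand $1$ and a network of its own, whose source–sink paths correspond to its sides.

- A short family has two internally disjoint routes, one for each side. A route consists of an arc whose cost is the constant of the side, followed by one *marked* arc for each occurrence of a variable. Each marked arc is labelled with its variable.
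- The long family has nodes $o_1,\dots,o_k$ and a sink, and $o_1$ is its source. For $j<k$, two marked arcs labelled $v_{j0}$ and $v_{j1}$ lead from $o_j$ to $o_{j+1}$. For every $j$, a marked arc labelled $u_{j1}$ leads from $o_j$ to the sink. An arc of cost $V$ from $o_1$ to the sink represents the right side.

Replace each marked arc by a chain of three arcs of which only the middle one is marked, so that it has private endpoints. Marked arcs have capacity $2$, and all other arcs are uncapacitated. Costs not specified above are zero.

Each variable $i$ also receives a commodity, with a new source and a new sink. Its source is joined to the tail of every marked arc labelled $i$, and the head of every such arc is joined to its sink. If there are $n_i$ such arcs, its demand is $2n_i-d_i$.

The initial paths are those of the right sides and the short left sides, and, for every marked arc, the three-arc path through it of the commodity named by its label. As $\nu=3k$ and $n_i\le7$, there are $O(k)$ arcs, commodities and initial paths.

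Suppose the paths of the long inequalities available at a state $c$ have been added. Put $\ell_\alpha=z_i^c$ on every marked arc labelled $i$. Put $\pi_i=z^c_i$ for a variable, and $\pi_r=\zeta_r$ for a family.

Every path of the commodity of variable $i$ contains a marked arc labelled $i$, so it is not violated. The commodity of a family cannot leave its own network. Its violated paths therefore correspond to the violated inequalities, with the same violations, and Lemma 4.1a applies.

Route the commodities of the families with the weights from Lemma 4.1b. Each marked arc then carries at most one unit, and the arcs labelled $i$ carry $d_i$ in total. The commodity of variable $i$ can thus fill the remaining capacities exactly, with positive flow on each of its initial paths. By complementary slackness, this flow and the dual solution are optimal for the restricted problem.

In any optimal dual solution the paths just used are tight. This forces $\ell_\alpha=\pi_i$ on the arcs labelled $i$, and Lemma 4.1b then determines all dual variables. Again the states are visited in order.

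**Theorem 5.1.** *For every $k\ge3$ there is a minimum cost multicommodity flow problem on an acyclic network with $O(k)$ arcs and commodities, together with an initial set of $O(k)$ paths, on which path generation takes exactly $2^k-1$ rounds. The finite capacities equal $2$, the demands are integers at most $14$, and the costs are integers between $0$ and $4k$. In each round the optimal dual solution and the most violated path are unique.*

Only one commodity ever has a violated path. The theorem therefore also holds when each round adds a most violated path for every commodity that has one.

## 6. Discussion

Theorem 3.1 separates basis certificates from general Farkas certificates. To see that the latter allow polynomially many rounds, apply the ellipsoid method [8] to the constraints $a^Ty\le W$ and $d^Ty\ge RW+\varepsilon$, for a sufficiently small $\varepsilon>0$ of polynomial length. Call the pricing problem only when the current point satisfies the last inequality and the constraints of all patterns already generated. Every point priced is then a certificate for the restricted problem, so this is an implementation of Algorithm 2.1.

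The suggestion in [1] that other certificates can be better for column generation is thus correct in a strong sense. However, the advantage cannot always be obtained by averaging basis certificates. In Section 3 the certificates of each infeasible restricted problem form a set with nonempty interior, while the basis certificates form a single point. A polynomial method has to price outside their convex hull.

The lower bounds assume that a most violated column is added. They do not cover stabilized prices or arbitrary pricing heuristics. The bound in Theorem 3.1 is exponential in $n$, and hence in a fixed root of the input length. Theorems 4.1b and 5.1 use specially chosen initial columns, and we do not know whether $N^{\Omega(\log N)}$ rounds can also occur from the standard start.

## 7. Conclusion

With exact pricing and the standard start, no rule for choosing or combining basis certificates makes column generation polynomial for the cutting stock problem. With optimal dual prices and suitable initial columns, small data do not remove the difficulty. The worst case is then quasi-polynomial for cutting stock with extreme patterns, and exponential for multicommodity flows.

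## References

1. E.D. Andersen, "Certificates of primal or dual infeasibility in linear programming," Comput. Optim. Appl., vol. 20, pp. 171–183, 2001.
2. E. Balas and R. Jeroslow, "Canonical cuts on the unit hypercube," SIAM J. Appl. Math., vol. 23, pp. 61–69, 1972.
3. A.E. Black, "Exponential lower bounds for many pivot rules for the simplex method," arXiv:2403.04886, 2024.
4. G.H. Bradley, "Transformation of integer programs to knapsack problems," Discrete Math., vol. 1, pp. 29–45, 1971.
5. F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," Oper. Res. Lett., vol. 34, pp. 564–568, 2006.
6. L.R. Ford and D.R. Fulkerson, "A suggested computation for maximal multi-commodity network flows," Management Sci., vol. 5, pp. 97–101, 1958.
7. P.C. Gilmore and R.E. Gomory, "A linear programming approach to the cutting-stock problem," Oper. Res., vol. 9, pp. 849–859, 1961; Part II, vol. 11, pp. 863–888, 1963.
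8. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer: Berlin, 1988.
9. A. Itai, "Two-commodity flow," J. ACM, vol. 25, pp. 596–611, 1978.
10. N. Karmarkar and R.M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in Proc. 23rd IEEE Symposium on Foundations of Computer Science, 1982, pp. 312–320.
11. V. Klee and G.J. Minty, "How good is the simplex algorithm?" in Inequalities III, O. Shisha (Ed.), Academic Press: New York, 1972, pp. 159–175.
12. L. Marshall, P. Shah, and S.S. Dey, "Accelerating column generation in highly degenerate integer programming problems with template pricing," arXiv:2604.12070, 2026.
13. Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer Academic Publishers: Boston, 2004.
14. J.A. Tomlin, "Minimum-cost multicommodity network flows," Oper. Res., vol. 14, pp. 45–51, 1966.
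15. N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," Math. Programming, vol. 5, pp. 255–266, 1973.
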